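# Spectra of kernel random matrices beyond the Hilbert–Schmidt class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a symmetric measurable kernel on a probability space, $H$ its integral operator, and $H_n$ the matrix with zero diagonal and entries $n^{-1}h(X_i,X_j)$, formed from an independent sample. It is proved that the ordered spectrum of $H_n$ converges uniformly in probability if and only if $h$ is integrable, $H$ is compact and the length of the longest row of $H_n$ tends to zero in probability. When this fails, the eigenvalues of $H$ may be buried among spurious ones. If the sections of $h$ are bounded in weak $L_p$ for some $p>3/2$, each non-zero eigenvalue nevertheless survives, with its eigenvectors and a central limit theorem, for all $n$ outside a set of density zero. This set cannot be dispensed with in general. There is no exceptional set for the kernel $|x-y|^{-s}$ on $\mathbb R^d$, sampled from a bounded, compactly supported density of bounded variation. For this kernel the exponent $3/2$ is sharp: a simple eigenvalue is split by a Poisson process when $s=2d/3$, and dissolves into a Cauchy distribution when $2d/3<s<d$. Thus the Green function of the Laplacian on $\mathbb R^d$ has two critical dimensions, four and six.

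*Keywords:* eigenvalues; Green functions; integral operators; limit theorems; random matrices; resonances

## 1. Introduction

Let $X,Y,X_1,X_2,\dots$ be independent random variables with values in $(S,\mathscr S)$ and law $P$, and let $h$ be a measurable symmetric real function on $S^2$. We compare
$$Hg(x)=\int h(x,y)g(y)\,dP(y)\quad\text{and}\quad H_n=\frac1n\big((1-\delta_{ij})h(X_i,X_j):1\le i,j\le n\big).$$
Koltchinskii and Giné (2000) showed that the ordered spectrum of $H_n$ converges to that of $H$ in $\ell_2$ exactly when $\mathbb Eh^2(X,Y)<\infty$. Under further conditions they obtained central limit theorems (CLTs). Latała (1998) proved that $\mathbb Eh^2<\infty$ is necessary even for $\sup_n\|H_n\|$ to be almost surely finite. The later eigenvalue bounds and CLTs known to us stay within the Hilbert–Schmidt class (Braun 2006; Rosasco *et al.* 2010; Chatterjee and Huang 2024; Aalipur 2026; Bae and Polonik 2026; Stankewitz and Wahl 2026).

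One aim of Koltchinskii and Giné was a Monte Carlo method for spectra that is robust to dimension, and Green functions were among their examples. But the Green function of the Laplacian is not square-integrable in any dimension $d\ge4$. The purpose of this paper is to find out what $H_n$ does for such kernels.

The first question is when the spectrum converges at all. The problem of necessity in the law of large numbers (LLN) is attributed to Zinn by Koltchinskii and Giné, who describe it as not completely solved. Their results and Latała's leave open uniform convergence in probability. We settle this case for every measurable kernel. The answer is compactness of $H$ together with an explicit tail condition, similar to Feller's, and square integrability is not necessary.

The second question is what becomes of an eigenvalue $\lambda\ne0$ of $H$ when the LLN fails. Suppose that $P\{|h(x,Y)|>u\}\le Cu^{-p}$ uniformly in $x$, with $1<p<2$. Then $H_n$ may have of the order of $n^{2-p}$ spurious eigenvalues in every interval, produced by pairs of sample points at which $h$ is large. There is no spectral gap around $\lambda$, so the usual perturbation theory does not apply. We obtain an expansion of the resolvent at the scale of the fluctuations, valid for all $n$ outside a set of density zero. For $p>3/2$ it shows that, for these $n$, the eigenvalue, its eigenvectors and the classical CLT all survive.

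For Riesz kernels, with a bounded, compactly supported sampling density of bounded variation, no $n$ need be excluded and we also find the limit laws for $p\le3/2$. For the Green kernel $|x-y|^{2-d}$ and a simple eigenvalue $\lambda$ with eigenfunction $\phi$, the outcome is as follows.

| $d$ | Spectrum of $H_n$ | Spectral measure of $H_n$ at $\phi$ |
|---|---|---|
| $3$ | converges to that of $H$ | one eigenvalue, Gaussian at scale $n^{-1/2}$ |
| $4$ | that of $H$, plus Poisson points | the same |
| $5$ | fills the real line | the same |
| $6$ | fills the real line | random and not a point mass at scale $n^{-1/2}$ |
| $\ge7$ | fills the real line | Cauchy, of width of order $n^{-2/(d-2)}$ |

We do not determine the limit laws for general kernels with $p\le3/2$.

Several of the phenomena have relatives elsewhere. For independent entries, Seginer (2000) compared the norm with the longest row. Soshnikov (2004) and Auffinger *et al.* (2009) found Poisson eigenvalues created by large entries, and Diaconu (2022) added a spike of the size of the largest entry. The Cauchy profile of a level coupled to a continuum is the Breit–Wigner law of physics (see Friedrichs 1948). Aizenman *et al.* (2015) studied rank-one perturbations of Poisson spectra. Matrices of functions of distances were studied by Mézard *et al.* (1999) and Bordenave (2008). For power-law kernels, Kutlin and Khaymovich (2020) gave a non-rigorous analysis of localization based on resonant pairs.

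In Section 2 we collect notation and standard facts. Section 3 contains the weak LLN. Its truncation by sections is in the spirit of Latała and Zinn (2000). Its decoupling step goes back to Bourgain and Tzafriri (1987); see Kaushik *et al.* (2025) for decoupling bounds on kernel matrices. Section 4 contains the expansion of the resolvent. There we need an estimate of the type of Wegner (1981), which we obtain without any smoothness by averaging over the sample size. Section 5 contains the CLT, and Section 6 treats Green functions and Riesz kernels.

## 2. Notation and some facts about operators

We regard vectors in $\mathbb C^n$ as functions on the sample. They carry the norms $\|u\|_q$ of $L_q(P_n)$, where $P_n$ is the empirical measure, and the bilinear form $\langle u,v\rangle=n^{-1}\sum u_iv_i$. The operator norm on $L_2$ is $\|\cdot\|$. The matrix of absolute values of $A$ is $|A|$, and $1_I$ denotes both an indicator and multiplication by it. For a symmetric kernel $g$ we write $G$ for its operator and $A_n(g)$ for its matrix, so that $H_n=A_n(h)$.

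If $h$ is merely integrable, we say that $H$ is bounded (compact) when $\iint h(x,y)f_1(x)f_2(y)\,dP\,dP$, defined for bounded $f_1,f_2$, is the form of a bounded (compact) operator on $L_2(P)$.

For a compact symmetric operator $T$, let $\lambda_r^\pm(T)$ be the $r$th largest positive eigenvalue of $\pm T$, or $0$ if there is none. These numbers form the ordered spectrum $\lambda(T)\in c_0$. Put $\delta_\infty(T,T')=\|\lambda(T)-\lambda(T')\|_{c_0}$. Weyl's inequality gives $\delta_\infty(T,T')\le\|T-T'\|$. If $T'$ arises from a matrix $T$ by deleting one row and the matching column, then
$$\lambda^\pm_{r+1}(T)\le\lambda_r^\pm(T')\le\lambda_r^\pm(T).\tag{2.1}$$

**Theorem 2.1 (Koltchinskii and Giné 2000, Theorem 3.1).** *If $\mathbb Eg^2(X,Y)<\infty$, then $\delta_\infty(A_n(g),G)\to0$ a.s.*

We use Schur's test in the form
$$\|A\|^2\le\max_i\sum_j|A_{ij}|^{\alpha}\cdot\max_j\sum_i|A_{ij}|^{2-\alpha},\qquad0<\alpha<2.\tag{2.2}$$
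We also use the Cotlar–Stein inequality (Stein 1993, Chapter VII): for finitely many symmetric operators, $\|\sum T_i\|\le\max_l\sum_i\|T_lT_i\|^{1/2}$.

Finally, let $\nu_n$ be random probability measures on $\mathbb R$. Suppose that their Stieltjes transforms $\int(w-x)^{-1}d\nu_n(x)$, $\operatorname{Im}w>0$, converge in finite-dimensional distributions to a process $s(w)$, and that $iy\,s(iy)\to1$ in probability as $y\to\infty$. Then $\nu_n$ converges in law, for the weak topology, to a random probability measure with transform $s$. This follows from the vague compactness of the set of subprobability measures.

## 3. The weak law of large numbers

Let $\rho_n=\max_i\big(\sum_j(H_n)_{ij}^2\big)^{1/2}$. Put $v_n(x)=\mathbb E\big(h^2(x,Y)\wedge n^2\big)$ and
$$F(n)=n\Pr\{v_n(X)>n\}+n^2\Pr\{|h(X,Y)|>n,\ v_n(X)\le n,\ v_n(Y)\le n\}.$$

**Theorem 3.1.** *For any measurable symmetric $h$, the following are equivalent:*

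*(a) $\lambda(H_n)$ converges in probability in $c_0$;*

*(b) $h$ is integrable, $H$ is compact and $\rho_n\to0$ in probability;*

*(c) $h$ is integrable, $H$ is compact and $F(n)\to0$.*

*The limit is then $\lambda(H)$. Moreover, $\{\|H_n\|\}$ is stochastically bounded if and only if $h$ is integrable, $H$ is bounded and $\{\rho_n\}$ is stochastically bounded.*

The proof requires three lemmas.

**Lemma 3.2.** *If $\rho_n\to0$ in probability, then $F(n)\to0$. If $\{\rho_n\}$ is stochastically bounded, then $F$ is bounded for the kernel $h/a$ when $a$ is large enough.*

*Proof.* Let $\pi_n=\Pr\{\rho_{2n}^2>1/8\}$, and condition on $X_1,\dots,X_n$. If $v_n(X_i)>n$ for some $i\le n$, then
$$Z=n^{-2}\sum_{j=n+1}^{2n}\big(h^2(X_i,X_j)\wedge n^2\big)$$
has mean greater than $1$ and variance at most its mean. By the Paley–Zygmund inequality, $Z>1/2$ with probability at least $1/8$. Since $\rho_{2n}^2\ge Z/4$,
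$$1-\exp(-n\Pr\{v_n(X)>n\})\le8\pi_n.$$

Next let $E\subset S^2$ be the set in the second term of $F(n)$, and let $\mu$ be that term. The sections of $E$ have measure at most $1/n$. Hence the number of pairs $i\le n<j\le2n$ with $(X_i,X_j)\in E$ has mean $\mu$ and second moment at most $\mu^2+3\mu$. It follows that $\mu/(\mu+3)\le\pi_n$. The two inequalities give both assertions. □

Suppose that $F$ is bounded. For $j\ge0$, let $\eta_j=\sup_{i\ge j}F(2^i)$ and
$$S_j=\{x:v_{2^i}(x)\le2^i\text{ for all }i\ge j\},\qquad g_j=h\,1_{\{x,y\in S_j,\ |h|\le2^j\}}.$$
Put $\sigma_j(x)=\mathbb Eg_j^2(x,Y)$, so that $\sigma_j\le2^j$.

**Lemma 3.3.** *If $F$ is bounded, then $h$ is integrable, $P(S_j)\to1$, and*
$$\Pr\{H_n\ne A_n(g_j)\}\le\eta_j(2n2^{-j}+n^24^{-j}),\tag{3.1}$$
$$\mathbb E\sigma_j^2\le1+24\sum_{i=1}^j2^i\eta_{i-1},\qquad\mathbb Eg_j^4\le1+12\sum_{i=1}^j4^i\eta_{i-1}.\tag{3.2}$$
*If also $H$ is bounded, then $\|G_j-1_{S_j}H1_{S_j}\|\le C\eta_j^{1/4}$.*

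*Proof.* By the definition of $F$,
$$P(S_j^c)\le2^{1-j}\eta_j,\qquad\Pr\{X,Y\in S_j,\ |h|>2^j\}\le4^{-j}\eta_j.\tag{3.3}$$
This gives (3.1), and shows that $g_j\to h$ a.e.

The differences $\Delta_j=g_j-g_{j-1}$ have disjoint supports. Where $\Delta_j\neq0$, either one argument lies in $S_j\setminus S_{j-1}$, or both lie in $S_{j-1}$ and $|h|>2^{j-1}$. Therefore
$$\mathbb E\Delta_j^2\le2\cdot2^jP(S_{j-1}^c)+4^j4^{1-j}\eta_{j-1}\le12\eta_{j-1}.$$
The support of $\Delta_j$ has measure $O(2^{-j})$, so $\sum\mathbb E|\Delta_j|<\infty$ and $h$ is integrable. The bounds (3.2) follow from $\Delta_j^4\le4^j\Delta_j^2$ and $\sigma_j^2-\sigma_{j-1}^2\le2^{j+1}(\sigma_j-\sigma_{j-1})$.

The kernel of $G_j-1_{S_j}H1_{S_j}$ is dominated by $\sum_{i>j}c_i$, where
$$c_i=|h|1_{\{x,y\in S_j,\ 2^{i-1}<|h|\le2^i\}}.$$
We have $\mathbb Ec_i^2(x,Y)\le2^i$, $\mathbb Ec_i(x,Y)\le2$ and, by (3.3), $\mathbb Ec_i(X,Y)\le2^{2-i}\eta_j$. So the operator $C_i$ with kernel $c_i$ has norm at most $2^{i/2}$ from $L_2$ to $L_\infty$, and at most $(2^{3-i}\eta_j)^{1/2}$ from $L_\infty$ to $L_2$. Hence
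$$\|C_lC_i\|\le(8\eta_j)^{1/2}2^{-|l-i|/2}.$$
The Cotlar–Stein inequality and monotone convergence finish the proof. □

**Lemma 3.4.** *Let $g$ be a bounded symmetric kernel and $\sigma(x)=\mathbb Eg^2(x,Y)$. Then*
$$\mathbb E\|A_n(g)\|\le4\|G\|+6\big(n^{-1}\mathbb E\sigma^2+n^{-2}\mathbb Eg^4\big)^{1/4}.$$

*Proof.* The matrix $A_n(g)$ is four times the average of $1_IA_n(g)1_{I^c}$ over all $I\subset\{1,\dots,n\}$. Hence $\mathbb E\|A_n(g)\|\le4\mathbb E\|N\|$, where $N=(g(X_i,Y_j)/n)$ and $(Y_j)$ is an independent sample.

For independent copies $\xi_j$ of a random vector $\xi$ in a Hilbert space,
$$\mathbb E\Big\|n^{-1}\sum\xi_j\otimes\xi_j-\mathbb E\,\xi\otimes\xi\Big\|_{\rm HS}^2\le n^{-1}\mathbb E|\xi|^4.$$
Apply this first, given $(X_i)$, to the Euclidean vector $\xi=n^{-1/2}(g(X_i,Y))_{i\le n}$. Then $n^{-1}\sum\xi_j\otimes\xi_j=NN^T$ and $\mathbb E|\xi|^4\le\mathbb E\sigma^2+n^{-1}\mathbb Eg^4$. The conditional mean of $NN^T$ is a Gram matrix, with the same norm as $n^{-1}\sum g(X_i,\cdot)\otimes g(X_i,\cdot)$. Now apply the inequality to $\xi=g(X,\cdot)\in L_2(P)$, for which $\mathbb E\,\xi\otimes\xi=G^2$. We obtain
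$$\mathbb E\|N\|^2\le\|G\|^2+2\big(n^{-1}\mathbb E\sigma^2+n^{-2}\mathbb Eg^4\big)^{1/2}.\qquad\square$$

*Proof of Theorem 3.1.* Lemma 3.2 shows that (b) implies (c).

Assume (c), and let $j=\lceil\log_2n\rceil$. By (3.1), $H_n=A_n(g_j)$ with probability tending to one. Since $H$ is compact, Lemma 3.3 gives $\|G_k-H\|\to0$. By Lemma 3.4 and (3.2), for each fixed $k$,
$$\limsup_n\mathbb E\|A_n(g_j-g_k)\|\le4\|H-G_k\|.$$
Applying Theorem 2.1 to $g_k$ and letting $k\to\infty$, we obtain $\delta_\infty(H_n,H)\to0$ in probability.

Assume (a). The limit $\mu=(\mu_r^\pm)$ is non-random by the Hewitt–Savage law. Let $H_n'$ be $H_n$ with a longest row, of index $i^*$, and the matching column deleted. We claim that $\delta_\infty(H_n,H_n')\to0$ in probability.

Fix $0<\theta<1$, and let $I$ be an independent, uniformly chosen set of $k=\lfloor(1-\theta)n\rfloor$ indices. The principal submatrix $H_n^I$ has the law of $(k/n)H_k$, so $\delta_\infty(H_n,H_n^I)\to\theta\|\mu\|_{c_0}$ in probability. Given the sample, $i^*\notin I$ with probability at least $\theta$. In that case $\delta_\infty(H_n,H_n')\le\delta_\infty(H_n,H_n^I)$ by (2.1). Thus
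$$\theta\Pr\{\delta_\infty(H_n,H_n')>\theta(\|\mu\|_{c_0}+1)\}\to0,$$
and the claim follows because $\theta$ is arbitrary.

Since the diagonal is zero, $2\rho_n^2=\operatorname{tr}H_n^2-\operatorname{tr}H_n'^2$. Express this in terms of eigenvalues. By (2.1), the terms of index greater than $r$ are dominated by a telescoping sum, so
$$2\rho_n^2\le4r\|H_n\|\,\delta_\infty(H_n,H_n')+\lambda_{r+1}^+(H_n)^2+\lambda_{r+1}^-(H_n)^2.$$
Letting $n\to\infty$ and then $r\to\infty$ gives $\rho_n\to0$ in probability. By Lemmas 3.2 and 3.3, $h$ is integrable.

If $f_1,\dots,f_r$ are bounded and orthonormal, the LLN for U-statistics gives $\langle f_a,f_b\rangle\to\delta_{ab}$ and $\langle f_a,H_nf_b\rangle\to\iint hf_af_b$. So the minimum of the form of $\pm h$ on the unit sphere of their span is at most $\mu_r^\pm$. The case $r=1$ shows that $H$ is bounded. Since $\mu_r^\pm\to0$, the min–max principle and the density of the bounded functions show that $H$ is compact. This proves (b).

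In the last assertion, necessity follows from $\rho_n\le\|H_n\|$, Lemmas 3.2 and 3.3, and the case $r=1$ just considered. For sufficiency, rescale $h$ so that $F$ is bounded, and take $j=\lceil\log_2n\rceil+l$. The probability (3.1) is then at most $3\eta_02^{-l}$. For each $l$, $\sup_n\mathbb E\|A_n(g_j)\|<\infty$ by Lemmas 3.3 and 3.4. □

**Corollary 3.5.** *Let $P$ be uniform on a torus and $h(x,y)=g(x-y)$, with $g$ even. Then $\lambda(H_n)$ converges in probability in $c_0$ if and only if $u^2P\{|g|>u\}\to0$ as $u\to\infty$.*

*Proof.* Here $v_n$ is constant. Either $F(n)\to0$ or the tail condition implies $v_n\le n$ for large $n$, and then $F(n)=n^2P\{|g|>n\}$. Under the tail condition $g$ is integrable, so $H$ is compact by the Riemann–Lebesgue lemma. □

By Latała's theorem, if such a $g$ is not in $L_2$, the weak law holds and the strong law fails.

## 4. Weakly singular kernels: an expansion of the resolvent

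We now assume that, for some $1<p<2$,
$$P\{|h(x,Y)|>u\}\le Cu^{-p},\qquad x\in S,\ u>0.\tag{4.1}$$
If this holds for one exponent, it holds for all smaller ones. The kernel $h1_{\{|h|>M\}}$ defines an operator of norm $O(M^{1-p})$ on both $L_2$ and $L_\infty$. Hence $H$ is compact, and a Neumann series shows that eigenfunctions with non-zero eigenvalue are bounded.

Fix an eigenvalue $\lambda\ne0$ of multiplicity $m$, with orthonormal eigenfunctions $\phi=(\phi_1,\dots,\phi_m)^T$. Let $4r$ be the distance from $\lambda$ to the rest of $\operatorname{spec}H\cup\{0\}$. Define $\Phi:\mathbb R^m\to L_2(P_n)$ by $\Phi c=c\cdot\phi$.

Let $\beta=\min(2/p,\,2-1/p)>1$. Fix $\kappa>0$ with $10\kappa\le(p-1)(\beta-1)$ and, if $p>3/2$, with $10\kappa\le p-3/2$. Fix an integer $\ell>1/\kappa$, and set
$$\varepsilon=n^{1-p},\qquad\gamma=\varepsilon\vee n^{-1/2},\qquad\tau=(\varepsilon n^\kappa)^{1/p}.$$
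Then $\varepsilon^\beta\le\varepsilon n^{-10\kappa}$, $\tau^2\le\varepsilon n^{-8\kappa}$ and $n^{-1/2}=o(\tau)$. Constants $C$ do not depend on $n$. For $t=h(x,Y)/n$, condition (4.1) gives, uniformly in $x$,
$$\begin{gathered}n\Pr\{|t|>\tau\}\le Cn^{-\kappa},\qquad n\mathbb E|t|1_{\{|t|>\tau\}}\le C\tau,\qquad n\mathbb Et^21_{\{|t|\le\tau\}}\le C\tau^2,\\ n\mathbb E(t^2\wedge|t|)\le C\varepsilon,\qquad n\mathbb E|t|^p1_{\{|t|\le\tau\}}\le C\varepsilon\log n.\end{gathered}\tag{4.2}$$

Let $t_{ij}$ be the entries of $H_n$, and join $i$ to $j$ if $|t_{ij}|>\tau$. We call the components of this graph *clusters*. Let $J=[\lambda-|\lambda|/2,\lambda+|\lambda|/2]$. For a connected set $I$ of at most $\ell$ indices, put
$$\omega(I)=\sum_{e\in J}\frac1{|e-\lambda|+\gamma},$$
where $e$ runs over the eigenvalues of the principal submatrix on $I$. For all other sets put $\omega(I)=0$. We call $I$ *resonant* if $\omega(I)>0$, and we call $n$ *regular* if
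$$n^{k-1}\mathbb E\,\omega(\{1,\dots,k\})\le\varepsilon\,n^{\kappa/2-\kappa(k-2)},\qquad2\le k\le\ell.\tag{4.3}$$
Finally, define the $m\times m$ matrices $\Gamma_n=\lambda(P_n-P)(\phi\phi^T)$ and
$$\Theta_n(z)=\frac1{2n}\sum_{i<j}\sum_\pm\frac{t_{ij}^2}{z\mp t_{ij}}\big(\phi(X_i)\pm\phi(X_j)\big)\big(\phi(X_i)\pm\phi(X_j)\big)^T.$$

**Theorem 4.1.** *Assume (4.1). The number of non-regular $n\le N$ is $O(N^{1-\kappa/3})$. Fix $w$ with $\operatorname{Im}w>0$, and let $z=\lambda+\gamma w$. As $n\to\infty$ through regular integers, $\Theta_n(z)=O_P(\varepsilon n^{\kappa/2})$ and*
$$\gamma\,\Phi^*(z-H_n)^{-1}\Phi=\big(w-\gamma^{-1}\Gamma_n-\gamma^{-1}\Theta_n(z)\big)^{-1}+o_P(1).\tag{4.4}$$

Thus $\lambda$ is moved by the usual sampling error $\Gamma_n$, and it also interacts with the eigenvalues $\pm t_{ij}$ of pairs. Larger clusters do not appear in (4.4).

We begin by counting. Sum over spanning trees and use (4.2). Given any one of its points, a set of $k$ indices is connected with probability at most $C_kn^{-(1+\kappa)(k-1)}$. Hence, with probability tending to one, no cluster has more than $\ell$ elements, and we work on this event.

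A resonant set contains an entry of modulus at least $|\lambda|/2\ell$, and some spanning tree contains that edge. So, given any one of its points, a set of $k$ indices is resonant with probability at most
$$Cn^{-p}n^{-(1+\kappa)(k-2)}.\tag{4.5}$$
In particular, given $X_i$, the expected number of resonant sets containing $i$ is at most $C\varepsilon$.

**Lemma 4.2.** *The number of non-regular $n\le N$ is $O(N^{1-\kappa/3})$.*

*Proof.* The threshold $n\tau=n^{(1+\kappa)/p}$ increases with $n$. Suppose that $\{1,\dots,k\}$ is resonant for some $n\in[N,2N]$. Then it is connected for $n=N$ and contains a value $|h|\ge N|\lambda|/2\ell$. The probability of this is bounded by (4.5) with $n=N$.

The eigenvalues $E$ of the unnormalized $k\times k$ matrix do not depend on $n$. Since $n\gamma\ge1$,
$$\sum_{n=N}^{2N}\frac1{|E/n-\lambda|+\gamma}\le\sum_{n=N}^{2N}\frac{2N}{|E-n\lambda|+1}\le CN\log N.$$
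So the average of the left side of (4.3) over $[N,2N]$ is at most $CN^{1-p-\kappa(k-2)}\log N$. Apply Markov's inequality and sum over dyadic blocks. □

Let $B$ be the block diagonal matrix formed by the entries of $H_n$ within clusters, and write
$$H_n=B+L,\qquad K=L-\lambda\Phi\Phi^*.$$
Then $|L_{ij}|\le\tau$ and $|K_{ij}-L_{ij}|\le C/n$. Let $V$ be the set of non-isolated indices and $U$ the union of the resonant clusters. Thus $|V|/n=O_P(n^{-\kappa})$ and $|U|/n=O_P(\varepsilon)$.

Let $Q$ be the spectral projector of $B$ for $J$. For complex $x$ with $|x-\lambda|\le r$, put
$$T=(x-B)^{-1}(I-Q),\qquad D=(x-B)^{-1}Q,$$
the latter when $x\notin\operatorname{spec}B$. These matrices are block diagonal. The matrix $T$ is bounded on $L_2(P_n)$ and $L_\infty(P_n)$, and equals $1/x$ off $V$. The matrices $Q$ and $D$ vanish off $U$. In the rest of this section, $\psi=c\cdot\phi$ is a fixed normalized eigenfunction.

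**Lemma 4.3.** *With probability tending to one:*

*(i) $\||K|u\|_\infty\le C(\|u\|_1^{1-1/p}+\tau\log n)$ whenever $\|u\|_\infty\le1$;*

*(ii) $\|K\psi\|_\infty\le C\tau\log n$;*

*(iii) $\|1_UK\|^2\le\varepsilon n^{3\kappa}$;*

*(iv) for $|x-\lambda|\le r$, we have $\|(x-K)^{-1}\|\le C$, and $(I-KT)^{-1}$ has norm at most $C$ on both $L_2(P_n)$ and $L_\infty(P_n)$.*

*Moreover, $\|K1_V\|\to0$ and $\delta_\infty(H_n,H\oplus B)\to0$ in probability, and*
$$\langle\psi,(B+K)\psi\rangle=o_P(\varepsilon).\tag{4.6}$$

*Proof.* Let $L^0_{ij}=t_{ij}1_{\{|t_{ij}|\le\tau\}}$. Then $|L|\le|L^0|$, and $L^0-L$ has at most $\ell$ non-zero entries in each row. Given $X_i$, the entries of row $i$ of $L^0$ are independent. Use Bernstein's inequality, (4.2), and a union bound over $i$ and over dyadic $M\le n$. With probability tending to one, for all $i$ and all $M\ge1$,
$$\sum_j|L^0_{ij}|1_{\{n|t_{ij}|>M\}}\le C(M^{1-p}+\tau\log n),\tag{4.7}$$
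$$\sum_j|L^0_{ij}|^p\le C\varepsilon n^\kappa\log n,\qquad\|L^0\psi-\lambda\psi\|_\infty\le C\tau\log n.\tag{4.8}$$
Taking $M=\|u\|_1^{-1/p}$ in (4.7) gives (i), for $L$ as well as for $K$. By (2.2) with $\alpha=1$, both $\|K1_V\|$ and $\|L1_V\|$ tend to zero. Part (ii) follows from (4.8), since $\|\Phi\Phi^*\psi-\psi\|_\infty=O_P(n^{-1/2})$.

For (iii), first note that $\|1_U\Phi\Phi^*\|^2=O_P(\varepsilon)$. Next, fix $j$. The sum $Z_j=\sum_{i\in U}|L_{ij}|^{2-p}$ is at most the sum, over clusters $I\not\ni j$, of
$$\xi_I=1_{\{I\text{ resonant}\}}\sum_{i\in I}|L^0_{ij}|^{2-p}\le\ell.$$
Summing over *all* sets $I\not\ni j$, we have
$$\sum_I\mathbb E(\xi_I\mid X_j)\le C\varepsilon n\,\mathbb E\big(|t_{ij}|^{2-p}\mid X_j\big)\le C.$$
Distinct clusters are disjoint, and the $\xi_I$ of disjoint sets are independent given $X_j$. Expanding the $q$th power and grouping equal clusters therefore gives $\mathbb EZ_j^q\le C_q$ for every $q$. So $\max_jZ_j\le n^\kappa$ with probability tending to one. Now (iii) follows from (2.2) with $\alpha=p$ and from (4.8).

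For (iv), write
$$K=A_n\big(h1_{\{|h|\le M\}}-\lambda\phi(x)\cdot\phi(y)\big)+K_M.$$
By (4.7), the absolute row sums of $K_M$ are at most $CM^{1-p}+o(1)$. Theorem 2.1, followed by $M\to\infty$, shows that $\lambda(K)$ converges in probability to the spectrum of $H$ with $\lambda$ removed. This bounds $(x-K)^{-1}$. Since $KT-K/x=K1_V(T-1/x)$ tends to zero in norm, it also bounds $(I-KT)^{-1}$ on $L_2$. For large fixed $M$, the same decomposition gives
$$\|KTu\|_\infty\le C_M\|u\|_2+\tfrac12\|u\|_\infty,$$
and the bound on $L_\infty$ follows.

In the same way $\delta_\infty(L,H)\to0$. The matrix $H_n$ differs by $o_P(1)$ in norm from $B+1_{V^c}L1_{V^c}$, which is a direct sum. Hence $\delta_\infty(H_n,H\oplus B)\to0$.

Finally, the left side of (4.6) equals $\langle\psi,H_n\psi\rangle-\lambda|\Phi^*\psi|^2$. Both terms equal $\lambda+2\lambda(P_n-P)\psi^2+O_P(n^{-1})$, apart from the degenerate term in Hoeffding's decomposition of the first. The kernel of that term is in $L_q$ for every $q<p$. For martingale differences and $1\le q\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum d_i|^q\le2\sum\mathbb E|d_i|^q$. Two applications show that the degenerate term is $O_P(n^{2/q-2})$. This is $o_P(\varepsilon)$ for $q$ near $p$, because $p<2$. □

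Let $\omega$ be the vector whose $i$th coordinate is the weight $\omega(I)$ of the cluster $I$ containing $i$. Note that $\omega\le\ell/\gamma$.

**Lemma 4.4.** *Along regular $n$, we have $\|\omega\|_1=O_P(\varepsilon n^{\kappa/2})$, $\|\omega\|_2^2=O_P(n^{\kappa/2})$ and*
$$\||K|\omega\|_2^2=O_P(\varepsilon n^{-7\kappa}),\qquad\|1_U|K|\omega\|_2^2=O_P(\varepsilon^2n^{-7\kappa}).$$

*Proof.* Let $a(x)=\mathbb E\big(\sum_{I\ni1}\omega(I)\mid X_1=x\big)$ and $\bar a=\mathbb Ea(X)$. By (4.5) and (4.3),
$$a\le C\varepsilon/\gamma\le C,\qquad\bar a\le C\varepsilon n^{\kappa/2}.\tag{4.9}$$
This gives the first two bounds.

Let $a_*(x)=\mathbb E|h(x,Y)|a(Y)$. Truncating $h$ at $\bar a^{-1/p}$ shows that $a_*\le C\bar a^{1-1/p}$. Also $\mathbb Ea_*\le C\bar a$, so $\mathbb Ea_*^2\le C\bar a^{2-1/p}$.

Expand $(\sum_j|L_{ij}|\omega_j)^2$. Pairs of indices in one cluster contribute at most $C\gamma^{-1}\sum_jL_{ij}^2\omega_j$. In each remaining non-zero term, the three indices lie in three different clusters, because $L$ vanishes within clusters. Replace the clusters by arbitrary disjoint sets and use independence. By (4.2), this gives
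$$\mathbb E\||L|\omega\|_2^2\le C\big(\gamma^{-1}\tau^2\bar a+\mathbb Ea_*^2\big)\le C\varepsilon n^{-7\kappa}.$$
Requiring in addition that the cluster of $i$ be resonant multiplies this bound by $C\varepsilon$, by (4.5).

Finally, $|K|\omega\le|L|\omega+C\|\omega\|_1$ coordinatewise. The last term is negligible in both estimates, since $|U|/n=O_P(\varepsilon)$. □

*Proof of Theorem 4.1.* Take $x=z$ in the definitions of $T$ and $D$. The block of $D$ on a cluster $I$ then has norm at most $C\omega(I)$. Let $R=(z-B-K)^{-1}$, a complex symmetric matrix of norm at most $C/\gamma$. Since this bound is large, we construct an approximation to $R\psi$ whose residual is much smaller than $\gamma$.

Put
$$b=(I-KT)^{-1}\psi,\qquad b'=(I-KT)^{-1}KDb,\qquad u=(T+D)b+Tb'.$$
Direct substitution gives $(z-B-K)u=\psi-y$, where
$$y=Qb'=QKDb+QKTb'.$$
By Lemma 4.3(iv), $\|b\|_\infty\le C$, so $|Db|\le C\omega$ coordinatewise. Lemmas 4.3 and 4.4 then give
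$$\|y\|_2\le C\|1_U|K|\omega\|_2+C\|1_UK\|\,\||K|\omega\|_2=O_P(\varepsilon n^{-2\kappa}),\qquad\|u\|_2=O_P(n^{\kappa/4}).$$
Since $R\psi=u+Ry$ and $R$ is symmetric,
$$\langle\psi,R\psi\rangle=\langle\psi,u\rangle+\langle u,y\rangle+\langle Ry,y\rangle=\langle\psi,u\rangle+o_P(\varepsilon).$$
Symmetry also gives $\langle\psi,Tb'\rangle=\langle Tb,KDb\rangle=\langle b-\psi,Db\rangle$. Therefore
$$\langle\psi,R\psi\rangle=\langle\psi,Tb\rangle+\langle b,Db\rangle+o_P(\varepsilon).\tag{4.10}$$

We next eliminate $b$. The vector $g=T\psi-\psi/z$ vanishes off $V$. On any other cluster it is bounded by $C(1\wedge\max|t_{ij}|)$, the maximum being over the edges of that cluster. By (4.2), $\|g\|_1=O_P(\tau)$ and $\|g\|_2^2=O_P(\varepsilon)$.

Lemma 4.3 now yields
$$\|b-\psi\|_\infty\le C\|KT\psi\|_\infty=O_P(\tau^{1-1/p})=O_P(n^{-5\kappa}).$$
Combined with the bound on $\|\omega\|_1$, this gives $\langle b,Db\rangle=\langle\psi,D\psi\rangle+o_P(\varepsilon)$.

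Also, $\|K\psi\|_2$ and $\|Kg\|_2\le\|K1_V\|\,\|g\|_2$ are both $o_P(\varepsilon^{1/2})$. Hence
$$\begin{aligned}\langle\psi,Tb\rangle&=\langle\psi,T\psi\rangle+\langle T\psi,KT\psi\rangle+\langle KT\psi,T(I-KT)^{-1}KT\psi\rangle\\&=\langle\psi,T\psi\rangle+z^{-2}\langle\psi,K\psi\rangle+o_P(\varepsilon).\end{aligned}$$
Insert these estimates in (4.10). Using (4.6) and $T+D=z^{-1}+z^{-2}B+z^{-2}B^2(z-B)^{-1}$, we obtain
$$\langle\psi,R\psi\rangle=z^{-1}\langle\psi,\psi\rangle+z^{-2}\langle\psi,B^2(z-B)^{-1}\psi\rangle+o_P(\varepsilon).\tag{4.11}$$

A cluster $\{i,j\}$ contributes to $\langle\psi,B^2(z-B)^{-1}\psi\rangle$ exactly the corresponding term of $c^T\Theta_n(z)c$. In general, the contribution of a cluster $I$, or of a pair $I$ in $\Theta_n$, is at most
$$Cn^{-1}\Big(\omega(I)+\max_{i,j\in I}\big(t_{ij}^2\wedge|t_{ij}|\big)\Big).$$
So $\mathbb E\|\Theta_n(z)\|\le C\varepsilon n^{\kappa/2}$.

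Given $X_i$ and $X_j$, a third index is joined to $i$ or $j$ with probability at most $Cn^{-\kappa}$. By (4.2) and (4.3), clusters of size at least three, and joined pairs that are not clusters, contribute $O_P(\varepsilon n^{-\kappa/2})$. Pairs that are not joined contribute $O_P(\tau^2)$. Polarizing (4.11), we conclude that
$$\Sigma:=\Phi^*R\Phi=z^{-1}\big(I+\Gamma_n/\lambda+\Theta_n(z)/z+o_P(\varepsilon)\big).$$
Since $\|\Gamma_n\|^2+\|\Theta_n(z)\|^2=o_P(\gamma)$, it follows that $\Sigma^{-1}=z-\Gamma_n-\Theta_n(z)+o_P(\gamma)$.

The resolvent identity gives $\Phi^*(z-H_n)^{-1}\Phi=(\Sigma^{-1}-\lambda)^{-1}$. This proves (4.4), because the matrix inverted there has imaginary part at least $\operatorname{Im}w$. □

## 5. Asymptotic normality of embedded eigenvalues

Let $G_P$ be the $P$-Brownian bridge, and let $\Gamma=\lambda\big(G_P(\phi_a\phi_b):a,b\le m\big)$. This is the Gaussian matrix that appears in the CLT of Koltchinskii and Giné (2000).

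**Theorem 5.1.** *Assume (4.1) with $p>3/2$, and let $\lambda\ne0$ be an eigenvalue of $H$ of multiplicity $m$. The following statements hold as $n\to\infty$ through regular integers, hence outside a set of density zero.*

*(i) With probability tending to one, $H_n$ has exactly $m$ eigenvalues $\lambda_{n,1}\ge\dots\ge\lambda_{n,m}$ within $n^{-1/2}\log n$ of $\lambda$.*

*(ii) The vector $\big(n^{1/2}(\lambda_{n,a}-\lambda)\big)_{a\le m}$ converges in law to the ordered eigenvalues of $\Gamma$.*

*(iii) The spectral projector $\Pi_n$ of these eigenvalues satisfies $\|\Pi_n-\Phi\Phi^*\|\to0$ in probability.*

*(iv) Uniformly over unit eigenvectors $u$ for the other eigenvalues of $H_n$ in $[\lambda-r,\lambda+r]$, we have $\|1_{V^c}u\|_2\to0$ in probability.*

The set $V$ consists of the rows that contain an entry of modulus greater than $\tau$. By (iii), the eigenvectors of the $\lambda_{n,a}$ have asymptotically no mass on $V$. By (iv), the spurious eigenvectors nearby have asymptotically all their mass there. So the two kinds can be told apart from the data.

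*Proof.* Here $\gamma=n^{-1/2}$. We first show that, with probability tending to one, $B+K$ has no eigenvalue in the window $|x-\lambda|\le\gamma\log n$.

By (4.3) and Markov's inequality, $B$ has an eigenvalue within $2\gamma\log n$ of $\lambda$ with probability at most $Cn\varepsilon n^{\kappa/2}\gamma\log n$, which tends to zero. Let $W=\operatorname{diag}(\omega_i^{1/2})$. Off that event, for every $x$ in the window we can write $D=W\tilde DW$ with $\|\tilde D\|\le C$.

By Lemma 4.3(iii), $\|KW\|^2\le C\varepsilon n^{3\kappa}/\gamma\to0$. Arguing with disjoint sets as in Lemma 4.4, and using (4.9),
$$\mathbb E\|WLW\|_{\rm HS}^2\le Cn\,(\sup a)\,\bar a\,\tau^2\le Cn^{3/2}\varepsilon^3\to0.$$
Also $\|W\Phi\|^2\le C\|\omega\|_1\to0$. Hence $\|WKW\|\to0$ in probability.

Suppose that $(x-B-K)u=0$ with $x$ in the window, and put $b=Ku$. Then $u=(T+D)b$ and $b=(I-KT)^{-1}KDb$. Thus
$$Wb=\big(WKW+WKT(I-KT)^{-1}KW\big)\tilde D\,Wb.$$
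The matrix acting on $Wb$ has norm $o_P(1)$, uniformly in $x$. So $Wb=0$, whence $Db=0$, $b=0$ and $u=0$.

Since $H_n-(B+K)$ has rank at most $m$, the matrix $H_n$ has at most $m$ eigenvalues in the window.

Let $(e,u_e)$ run over the eigenvalues and an orthonormal eigenbasis of $H_n$, and set
$$\nu_n=\sum_e|\Phi^*u_e|^2\,\delta_{(e-\lambda)/\gamma}.$$
We have $\Theta_n=o_P(\gamma)$, and $\Gamma_n/\gamma\to\Gamma$ in law. Taking traces in (4.4) shows that $\nu_n$ converges in law to the counting measure of the eigenvalues of $\Gamma$. In particular, the total weight of the eigenvalues in the window tends to $m$.

Each weight is at most $\|\Phi^*\Phi\|=1+o_P(1)$. So there are exactly $m$ such eigenvalues, and each of their weights tends to one. This proves (i) and (ii). It also proves (iii), since
$$\|\Pi_n-\Phi\Phi^*\|_{\rm HS}^2=m-2\operatorname{tr}(\Phi^*\Pi_n\Phi)+\|\Phi^*\Phi\|_{\rm HS}^2.$$

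For (iv), let $H_nu=xu$ with $\Pi_nu=0$. Then $\Phi^*u=o_P(1)$ by (iii). Since $1_{V^c}B=0$ and $\|K1_V\|\to0$, we get $(x-K)1_{V^c}u=o_P(1)$. Now apply Lemma 4.3(iv). □

**Example 5.2.** The exceptional set is needed for every $p\in(3/2,2)$. Let $P$ be uniform on the circle and $h(x,y)=g(x-y)$. Take $n_1$ large and $n_{k+1}=2^{n_k}$. Let $g=n_k$ on disjoint symmetric sets $E_k$ of measure $n_k^{-p}$, and elsewhere let $g$ be the positive constant that makes $\int g=1$. Then (4.1) holds, and $\lambda=1$ is simple with $\phi=1$.

Let $n=n_k$. With probability tending to one, $H_n=A+A'$, where $A$ is the adjacency matrix of the graph $\{X_i-X_j\in E_k\}$ and $A'=A_n(g1_{\{g<n\}})$. The entries of $A'$ are at most $n^{-1}\log_2n$.

Let $\chi$ be the indicator of the vertices of the isolated edges of $A$. Then $A\chi=\chi$ and $\|\chi\|_2^2=O_P(\varepsilon)$. Counting paths of length two gives $\|A1-\chi\|_1=O_P(\varepsilon^2)$. Given $X_i$, the coordinate $(A'A1)_i$ is a U-statistic with mean $\varepsilon(1+o(1))$ and variance $O(\varepsilon n^{-1}\log^2n)$. Hence $\|(H_n-1)\chi-\varepsilon1\|_2=o_P(\varepsilon)$.

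For every unit eigenvector $u$ with eigenvalue $x$, therefore,
$$(x-1)\langle\chi,u\rangle=\varepsilon\langle1,u\rangle+o_P(\varepsilon).$$
If $|x-1|\le n^{-1/2}\log n$, this forces $\langle1,u\rangle=o_P(1)$. So the conclusion of Theorem 5.1 fails along $(n_k)$.

## 6. Green functions and Riesz kernels

### 6.1. Elliptic operators

Let $\mathcal L$ be a symmetric, uniformly elliptic operator in divergence form with bounded measurable coefficients. We take it on a bounded domain of $\mathbb R^d$, with Dirichlet boundary condition, and let $P$ be uniform on the domain. The heat kernel of $\mathcal L$ is at most $Cu^{-d/2}\exp(-|x-y|^2/Cu)$ at time $u$ (Davies 1989, Corollary 3.2.8).

Integrating in time bounds the kernel of $(\mathcal L+c)^{-\alpha}$ by $C|x-y|^{2\alpha-d}$, for $c\ge0$ and $0<\alpha<d/2$. So (4.1) holds for all $p\le d/(d-2\alpha)$.

**Corollary 6.1.** *If $d/6<\alpha<d/2$, Theorem 5.1 applies to every eigenvalue of $(\mathcal L+c)^{-\alpha}$. In particular, it applies to the Green function of $\mathcal L$ for $d=3,4,5$.*

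By comparison, these operators are Hilbert–Schmidt only when $\alpha>d/4$.

### 6.2. Riesz kernels

Let $h(x,y)=|x-y|^{-s}$ on $\mathbb R^d$, where $0<s<d$, and put $p=d/s$. Let $P$ have a bounded, compactly supported density $f$ of bounded variation, in the sense that
$$\int|f(x+v)-f(x)|\,dx\le C|v|.$$
The tail bound in (4.1) holds with this $p$. When $p\ge2$, we apply Sections 4 and 5 with any exponent in $(3/2,2)$. Write $c_d$ for the volume of the unit ball.

Let $\lambda>0$ be a simple eigenvalue of $H$, for instance the largest. Its normalized eigenfunction $\phi=\lambda^{-1}H\phi$ is the Riesz potential of a bounded function with compact support. It is therefore bounded and Hölder continuous on $\mathbb R^d$. For $p\le3/2$, define
$$\nu_n=\|\phi\|_2^{-2}\sum_e\langle\phi,u_e\rangle^2\,\delta_{n^{p-1}(e-\lambda)},\qquad b=\pi p\,c_d\,\lambda^{1-p}\int\phi^2f^2\,dx.$$
Thus $\nu_n$ is the rescaled spectral measure of $H_n$ at $\phi$.

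**Theorem 6.2.** *Under these assumptions, the following hold as $n\to\infty$ through all integers.*

*(i) If $s<d/2$, then $\delta_\infty(H_n,H)\to0$ a.s. If $s=d/2$, then $\lambda(H_n)$ converges in law in $c_0$ to the ordered union of the spectrum of $H$ and $\{\pm\xi_k\}$. Here $\{\xi_k\}$ is a Poisson process on $(0,\infty)$ with mean $\frac12c_du^{-2}\int f^2$ on $(u,\infty)$. If $s>d/2$, the number of eigenvalues of $H_n$ in any non-empty open interval tends to infinity in probability.*

*(ii) If $s<2d/3$, the conclusions of Theorem 5.1 hold. In particular, $n^{1/2}(\lambda_{n,1}-\lambda)$ converges in law to $N(0,\lambda^2\operatorname{Var}\phi^2(X))$.*

*(iii) If $s=2d/3$, then $\nu_n$ converges in law to the random probability measure $\nu$ given by*
$$\int\frac{d\nu(x)}{w-x}=\frac1{w-\lambda G_P(\phi^2)-\Xi(w)},\qquad\Xi(w)=\lim_{M\to\infty}\sum_{|e_k|\le M}\frac{2\lambda^2\phi^2(x_k)}{w-e_k}.$$
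*Here $\{(x_k,e_k)\}$ is a Poisson process on $\mathbb R^d\times\mathbb R$, independent of $G_P$, with intensity $\frac34c_d\lambda^{-5/2}f^2(x)\,dx\,de$. Almost surely $\nu$ is not a point mass.*

*(iv) If $s>2d/3$, then $\nu_n$ converges weakly, in probability, to the Cauchy distribution with centre $-b\cot\pi p$ and scale $b$. In particular, $\max_e|\langle\phi,u_e\rangle|\to0$ in probability.*

Part (iii) shows that Theorem 5.1 fails at $p=3/2$ along every subsequence. Taking $s=d-2$ gives the table in Section 1.

**Lemma 6.3.** *For Riesz kernels, every sufficiently large $n$ is regular.*

*Proof.* By translation invariance and boundedness of $f$,
$$\mathbb E\,\omega(\{1,\dots,k\})\le C\int\omega(y)\,dy,$$
where $y=(0,y_2,\dots,y_k)$ and $\omega(y)$ is the weight of this configuration. For $1\le\theta\le2$, the integral is at most $C\int\omega(\theta y)\,dy$.

If $\omega(\theta y)>0$, then $y$ is connected and has an entry of size at least $|\lambda|/2\ell$. The set of such $y$ has Lebesgue measure bounded by (4.5). The eigenvalues at $\theta y$ are $\theta^{-s}$ times those at $y$, and while in $J$ they move with speed at least $s|\lambda|/4$. So $\int_1^2\omega(\theta y)\,d\theta\le C\log n$. Averaging over $\theta$ gives (4.3). □

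*Proof of Theorem 6.2.* Part (ii) follows from Lemma 6.3 and Theorem 5.1. The other parts use two preliminary facts.

First, let $t=h(X,Y)/n$, and let $\Psi$ be bounded and Hölder continuous on $\mathbb R^{2d}$. In polar coordinates,
$$\mathbb E[\Psi(X,Y);\,t\in du]=n^{-p}\,q\big((nu)^{-1/s}\big)\,p\,u^{-p-1}\,du,\tag{6.1}$$
where $q(v)$ is the average over unit vectors $\theta$ of
$$c_d\int\Psi(x,x+v\theta)f(x)f(x+v\theta)\,dx.$$
Our assumptions give $|q(v)-q(0)|\le C(v^\alpha\wedge1)$ for some $\alpha>0$. Also, given $X$, the variable $t$ has density at most $Cn^{-p}u^{-p-1}$.

Second, we need a Poisson limit (compare Silverman and Brown 1978). Count the pairs $i<j$ for which $(X_i,X_j)$ falls in each of finitely many disjoint sets. Suppose that all sections of these sets have measure $O(n^{-2})$, and that the mean counts converge. Then the counts are asymptotically independent Poisson variables, independent of $Z_n=n^{1/2}(P_n-P)\phi^2$.

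To see this, compute the mixed factorial moments multiplied by $e^{iuZ_n}$. A connected family of pairs on $j\ge3$ indices has expected count $O(n^jn^{-2(j-1)})=o(1)$. So only families of disjoint pairs remain. Deleting their indices changes $Z_n$ by $O(n^{-1/2})$, and hence the expectation factorizes in the limit.

*Part (i).* The case $s<d/2$ is Theorem 2.1. In the other cases, Lemma 4.3 allows us to replace $H_n$ by $H\oplus B$. Among the pairs with $t_{ij}$ in a fixed interval away from zero, those that are not clusters form a fraction $O(n^{-\kappa})$ in mean.

Let $p=2$. For each $u>0$, the expected number of pairs with $t_{ij}>u/\ell$ is bounded. So with probability tending to one, the eigenvalues of $B$ of modulus greater than $u$ are the numbers $\pm t_{ij}$ with $t_{ij}>u$. Their Poisson limit follows from (6.1) and the second fact.

If $p<2$, the number of $t_{ij}$ in a bounded interval of positive numbers, away from zero, has mean of order $n^{2-p}$ and variance of at most that order. This gives the last assertion.

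*Parts (iii) and (iv).* Here $\gamma=\varepsilon$, and by Theorem 4.1 we must find the limit of $(\Gamma_n+\Theta_n(z))/\varepsilon$.

The terms of $\Theta_n$ containing $\phi(X_i)-\phi(X_j)$ have total expected modulus at most
$$Cn\,\mathbb E\big[(\phi(X)-\phi(Y))^2(t^2\wedge t)\big].$$
This is $o(\varepsilon)$ by (6.1), since $q(0)=0$ for this $\Psi$. The remaining terms of $\Theta_n/\varepsilon$ are
$$\zeta_{ij}=\frac{\Psi(X_i,X_j)}{n\varepsilon}\,\frac{t_{ij}^2}{z-t_{ij}},\qquad\Psi(x,y)=\tfrac12\big(\phi(x)+\phi(y)\big)^2.$$
By (6.1),
$$\mathbb E\sum_{i<j}\zeta_{ij}=\frac{n-1}{2n}\int_0^\infty q\big((nu)^{-1/s}\big)\frac{p\,u^{1-p}}{z-u}\,du.$$
We may replace $q$ by $q(0)=2c_d\int\phi^2f^2$. The error is $O(n^{-\alpha/s}\log n)$ on $J$, and tends to zero off $J$ by dominated convergence. The beta integral gives
$$\int_0^\infty\frac{u^{1-p}}{z-u}\,du=-\pi z^{1-p}(\cot\pi p+i),\qquad\operatorname{Im}z>0.$$
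Hence
$$\mathbb E\sum_{i<j}\zeta_{ij}\to-b(\cot\pi p+i).\tag{6.2}$$

The terms with $t_{ij}>\log n$ have total expected modulus $O((\log n)^{1-p})$. For $M\ge0$, let $\zeta^M$ be $\zeta$ restricted to $t\le\log n$ and $|t-\lambda|>M\varepsilon$. The variance formula for U-statistics and the bound on the conditional density give
$$\begin{aligned}\operatorname{Var}\sum_{i<j}\zeta^M_{ij}&\le Cn^2\,\mathbb E|\zeta^M|^2+Cn^3\sup_x\big(\mathbb E|\zeta^M(x,Y)|\big)^2\\&\le\frac C{n\varepsilon^2(M+1)}+\frac{C\log n}{n\varepsilon}+\frac{C\log^2n}n.\end{aligned}\tag{6.3}$$

If $p<3/2$, then $n\varepsilon^2\to\infty$ and $\Gamma_n=o_P(\varepsilon)$. Taking $M=0$, we find from (4.4), (6.2) and (6.3) that the Stieltjes transform of $\nu_n$ tends to
$$\frac1{w+b\cot\pi p+ib}.$$
This is the transform of the stated Cauchy distribution. Since the limit has no atoms, the largest atom of $\nu_n$ tends to zero. This proves (iv).

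If $p=3/2$, then $n\varepsilon^2=1$. Put $e_{ij}=(t_{ij}-\lambda)/\varepsilon$, so that
$$\zeta_{ij}=\frac{\Psi(X_i,X_j)\,t_{ij}^2}{w-e_{ij}}.$$
The polar coordinate calculation (6.1) shows that the mean measure of the points $(X_i,e_{ij})$, $i<j$, converges to the stated intensity. By the second fact, these points converge to the Poisson process, jointly with $\Gamma_n/\varepsilon\to\lambda G_P(\phi^2)$ and independently of that limit.

So the sum of the $\zeta_{ij}$ with $|e_{ij}|\le M$ converges in law to the corresponding partial sum of $\Xi(w)$, jointly for finitely many $w$. Its mean converges to
$$\frac b\pi\int_{-M}^M\frac{de}{w-e},$$
which tends to $-ib$ as $M\to\infty$. The limit in (6.2) is also $-ib$. Together with (6.3), this shows that the remaining terms tend to zero in probability as $n\to\infty$ and then $M\to\infty$.

The partial sums defining $\Xi(w)$ converge in mean square, since their means converge and their tails have variance $O(1/M)$. Moreover, $\Xi(iy)$ has mean $-ib$ and variance $O(1/y)$. The criterion at the end of Section 2 therefore gives $\nu_n\to\nu$ in law.

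Finally, $\operatorname{Im}\Xi(w)<0$ almost surely. If $\nu$ were a point mass, $\Xi$ would be a real constant. This completes the proof of (iii). □
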